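\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem (BHD)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\rg}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\siss}{\mathrm{SISS}_L}

\title{\Large\bf A short proof of the Laporte--Chaillet--Chitour theorem\\ on stabilization with bounded control derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Laporte, Chaillet and Chitour proved that a stabilizable linear system with no eigenvalue of positive real part can be globally stabilized by a static feedback, with prescribed bounds on the control and on its first $p$ time derivatives. We give a short, self-contained proof of their single input and multiple input theorems, with the same feedback structure and the same robustness to small disturbances. The main observation is that the control is a linear output of a polynomial system evolving on a product of spheres. Each of its derivatives is therefore bounded, and a dilation of the state makes any finite number of these bounds as small as required.

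\section{Introduction}

An actuator limits both the size of a control signal and the speed at which it can vary. For a linear time-invariant system $\dot x=Ax+Bu$, the effect of the first limitation is well understood. A bounded globally stabilizing feedback exists if and only if $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part \cite{SSY}. Saturating a linear feedback is not enough in general \cite{Fuller}. Teel \cite{Teel92} treated chains of integrators by nested saturations, and Sussmann, Sontag and Yang \cite{SSY} treated the general case. Teel \cite{Teel96} later analysed such recursive designs by a small gain theorem.

Bounds on the derivatives of the control call for further arguments. Freeman and Praly \cite{FP} obtained bounded controls with bounded rates by backstepping. Laporte, Chaillet and Chitour imposed prescribed bounds on the first $p$ derivatives, first for integrator chains and skew-symmetric systems \cite{LCC1}, then for all systems satisfying the two conditions above \cite{LCC}. The proof in \cite{LCC} starts from a normal form of \cite{SSY}, and studies integrators and oscillators separately. It then estimates the derivatives of the control by the Leibniz and Fa\`a di Bruno formulas, following the dependence of each estimate on each gain.

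We reprove the two theorems of \cite{LCC}. The single input theorem, which is the main one, is obtained as follows.
\begin{itemize}
\item The derivatives are not estimated. The normalized variables that appear in the feedback are bounded and satisfy an autonomous polynomial equation. Hence each derivative of the control is bounded, whatever the gains.
\item The gains are chosen for stability alone. The prescribed bounds are met afterwards, by replacing the feedback $\kappa(x)$ with $\varepsilon\kappa(x/\varepsilon)$.
\item No normal form is used. We move the imaginary eigenvalues one at a time, and measure signals by their upper limit truncated at $1$. Each step then reduces to two inequalities, which hold for disturbances of any size and cover integrators and oscillators together.
\end{itemize}
The argument applies unchanged to any number of inputs. The particular multiple input feedback of \cite{LCC} needs one more use of the polynomial equation.

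Several ingredients are borrowed. The form of the feedbacks is that of \cite{LCC}. The induction with successively smaller gains, closed by a small gain argument, comes from \cite{SSY,Teel96,LCC}. The quadratic plus cubic Lyapunov function in the Appendix goes back to Liu, Chitour and Sontag \cite{LCS}, and variants of it appear in \cite{LCC1,LCC}. Moving eigenvalues by means of left eigenvectors is a standard method of pole assignment \cite{SM,Varga}, and the normalized variables are those of the classical Poincar\'e compactification. No result of these papers is used in the proofs.

Section \ref{sec:main} states the problem and the two theorems, and Section \ref{sec:proofs} proves them. One Lyapunov estimate is left to the Appendix.

\paragraph{Notations.} We write $\rg{k}{l}$ for the set of integers from $k$ to $l$, $\nr{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\jb{x}:=(1+\nr{x}^2)^{1/2}$. An eigenvalue is \emph{critical} if its real part is zero. We let $\mu(A)$ be the number of eigenvalues of $A$ of the form $\mathrm{i}\omega$ with $\omega\geq0$, counted with algebraic multiplicity. A \emph{signal} is a measurable, locally bounded function on $\R_{\geq0}$. For a signal $f$ we set
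\[
[f]:=\min\Big\{1,\ \limsup_{t\to\infty}\nr{f(t)}\Big\}.
\]
Note that $[\,\nr{f}^2]=[f]^2$, and that $\nr{f}\leq c(\nr{g}+\nr{h})$ with $c\geq1$ implies $[f]\leq c([g]+[h])$. The letter $c$ denotes constants, at least $1$, whose value may change from line to line.

\section{Problem statement and main results}\label{sec:main}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part. We keep the terminology of \cite{LCC}.

\begin{defi}
Let $p\in\N$ and $R_0,\dots,R_p>0$. A feedback $\nu\in C^p(\R^n,\R^m)$ is \emph{$p$-bounded by $(R_k)_{0\leq k\leq p}$} for \eqref{sys} if, along every solution of $\dot x=Ax+B\nu(x)$, the control $U(t):=\nu(x(t))$ satisfies $\nr{U^{(k)}(t)}\leq R_k$ for all $t\geq0$ and $k\in\rg{0}{p}$. It is \emph{$p$-bounded} if this holds for some $R_0,\dots,R_p$.
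\end{defi}

\begin{pb}
Given $p$ and $(R_k)_{0\leq k\leq p}$, find a feedback that is $p$-bounded by these numbers and makes the origin globally asymptotically stable (GAS).
\end{pb}

The theorems also provide the small input small state property of \cite{SSY}.

\begin{defi}
The system $\dot x=f(x)$ is $\siss$ if there exist $\Delta,N>0$ with the following property. For every $\delta\in(0,\Delta]$ and every bounded signal $e$ such that $\nr{e(t)}\leq\delta$ for large $t$, every solution of $\dot x=f(x)+e$ satisfies $\nr{x(t)}\leq N\delta$ for large $t$. A feedback is \emph{$\siss$-stabilizing} if the closed-loop system is $\siss$ and its origin is GAS.
\end{defi}

All the feedbacks below are smooth, bounded and zero at the origin. Solutions therefore exist for all $t\geq0$, and are smooth in the absence of disturbance.

\begin{remark}\label{rem:G}
Say that $\dot x=f(x)$ has \emph{property (G)} if there is a constant $c$ such that
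\[
[x]\leq c\,[e]\quad\text{for every signal $e$ and every solution of }\dot x=f(x)+e .
\]
This implies $\siss$, with $\Delta=1/(2c)$ and $N=2c$. Taking $e=0$, it also implies that all solutions tend to the origin. Hence a feedback is $\siss$-stabilizing as soon as the closed-loop system has property (G) and a Hurwitz Jacobian at the origin. By variation of constants, $\dot x=Hx$ has property (G) whenever $H$ is Hurwitz.
\end{remark}

\subsection{Single input case}

The following is Theorem 1 of \cite{LCC}, with an additional last sentence.

\begin{theo}[Single input]\label{th:si}
Let $A\in\R^{n,n}$ have no eigenvalue with positive real part, and let $b\in\R^{n,1}$ be such that $(A,b)$ is stabilizable. For every $p\in\N$ and all $R_0,\dots,R_p>0$, there exist $k_j\in\R^n$ and $T_j\in\R^{n,n}$, $j\in\rg{1}{\mu(A)}$, such that
\begin{equation}\label{feed}
\nu(x)=-\sum_{j=1}^{\mu(A)}\frac{k_j^Tx}{(1+\nr{T_jx}^2)^{1/2}}
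\end{equation}
is $p$-bounded by $(R_k)_{0\leq k\leq p}$ and $\siss$-stabilizing for $\dot x=Ax+bu$. Moreover, the $k_j$ can be chosen independently of $p$ and of the bounds, and the $T_j$ then depend on these data only through a common scalar factor.
\end{theo}

\subsection{Multiple input case}

We shall prove Theorem \ref{th:si} for system \eqref{sys} with any $m$, the rows $k_j^T$ being replaced by $m\times n$ matrices. This already solves Problem (BHD) for several inputs. Theorem 2 of \cite{LCC} gives a different solution, for systems in the \emph{reduced controllability form}
\begin{equation}\label{sys:mi}
\dot x_i=\sum_{l=i}^{q}A_{il}x_l+\sum_{l=\max\{i,1\}}^{q}b_{il}u_l,\qquad i\in\rg{0}{q}.
\end{equation}
Here $x_i\in\R^{n_i}$ and $u_l\in\R$, and the matrix $A_{00}$ is Hurwitz (or absent). For $i\geq1$, the pair $(A_{ii},b_{ii})$ is controllable and $A_{ii}$ has only critical eigenvalues. We recover that theorem too.

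\begin{theo}[Multiple input]\label{th:mi}
Consider system \eqref{sys:mi}, and let $p\in\N$ and $R_0,\dots,R_p>0$. There exist $\kappa_i:\R^{n_i}\to\R$, $i\in\rg{1}{q}$, such that:
\begin{itemize}
\item[i)] each $\kappa_i$ is $p$-bounded and $\siss$-stabilizing for $\dot x_i=A_{ii}x_i+b_{ii}u_i$;
\item[ii)] the feedback $\nu=(\nu_1,\dots,\nu_q)^T$ given by
\[
\nu_i(x)=\frac{\kappa_i(x_i)}{(1+\nr{x_{i+1}}^2+\dots+\nr{x_q}^2)^{p+1}}\quad(i<q),\qquad \nu_q(x)=\kappa_q(x_q),
\]
is $p$-bounded by $(R_k)_{0\leq k\leq p}$ and $\siss$-stabilizing for \eqref{sys:mi}.
\end{itemize}
\end{theo}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:si}}

We work with system \eqref{sys}, for any $m$, and write $\mu:=\mu(A)$.

\subsubsection{Reduction to Propositions \ref{prop:stab} and \ref{prop:der}}\label{sec:red}

We first build a stabilizing linear feedback in $\mu$ steps, starting from $A_0:=A$. At step $j$, choose a row vector $\ell\neq0$ with $\ell A_{j-1}=\mathrm{i}\omega\ell$ and $\omega\geq0$. If $\omega=0$, take $\ell$ real and set $C_j:=\ell$. Otherwise, let $C_j$ have the two independent rows $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$. Then
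\[
C_jA_{j-1}=S_jC_j,\qquad\text{where } S_j=0\ \text{ or }\ S_j=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}.
\]
Next choose a gain $a_j>0$, and set
\[
B_j:=C_jB,\qquad A_j:=A_{j-1}-a_jBB_j^TC_j .
\]
We have $B_j\neq0$, since otherwise no linear feedback could remove the eigenvalue $\mathrm{i}\omega$. It follows that $S_j-aB_jB_j^T$ is Hurwitz for every $a>0$: its trace is negative and, in dimension two, its determinant is $\omega^2+a^2\det(B_jB_j^T)>0$. The matrices $A_{j-1}$ and $A_j$ agree on their common invariant subspace $\ker C_j$. On the quotient they act as $S_j$ and $S_j-a_jB_jB_j^T$ respectively. Thus step $j$ moves the eigenvalues of $S_j$ into the open left half-plane and keeps the others. The construction therefore runs for exactly $\mu$ steps, and $A_\mu$ is Hurwitz.

Let $W_j$ be the matrix obtained by stacking $C_1,\dots,C_j$, with $W_0:=0$. It has at most $n$ rows. The definitions give
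\begin{equation}\label{tri}
C_jA=S_jC_j+B_j\sum_{i<j}a_iB_i^TC_i ,
\end{equation}
and hence $W_jA=F_jW_j$ for some matrix $F_j$. Note that $S_j$, $C_j$, $B_j$, $W_j$ and $F_j$ are all fixed before $a_j$ is chosen. Define
\begin{equation}\label{kappa}
\kappa(x):=-\sum_{j=1}^{\mu}a_j\frac{B_j^TC_jx}{\jb{W_jx}} .
\end{equation}
The Jacobian of $Ax+B\kappa(x)$ at the origin is the Hurwitz matrix $A_\mu$.

\begin{propo}\label{prop:stab}
There exist thresholds $\overline a_j\in(0,1]$, each fixed before $a_j$ is chosen, such that $\dot x=Ax+B\kappa(x)$ has property (G) whenever $0<a_j\leq\overline a_j$ for all $j\in\rg{1}{\mu}$.
\end{propo}

\begin{propo}\label{prop:der}
For any positive gains and any $k\in\N$, there exists $M_k>0$ such that, along every solution of $\dot x=Ax+B\kappa(x)$, the control $U(t):=\kappa(x(t))$ satisfies $\nr{U^{(k)}(t)}\leq M_k$ for all $t\geq0$.
\end{propo}

These two statements imply the theorem. Fix the gains as in Proposition \ref{prop:stab}, so that $\kappa$ is $\siss$-stabilizing by Remark \ref{rem:G}. Set
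\[
\nu(x):=\varepsilon\,\kappa(x/\varepsilon),\qquad \varepsilon:=\min_{0\leq k\leq p}R_k/M_k .
\]
This feedback has the form \eqref{feed}, with $k_j^T=a_jB_j^TC_j$ and with $T_j$ equal to $W_j/\varepsilon$ completed by zero rows. A curve $x$ solves $\dot x=Ax+B\nu(x)+e$ if and only if $\xi:=x/\varepsilon$ solves $\dot\xi=A\xi+B\kappa(\xi)+e/\varepsilon$. Hence $\nu$ is $\siss$-stabilizing, with $\Delta$ replaced by $\varepsilon\Delta$. For $e=0$, the control is $\varepsilon\kappa(\xi(t))$, whose $k$-th derivative is bounded by $\varepsilon M_k\leq R_k$ for $k\leq p$. \qed

\subsubsection{Proof of Proposition \ref{prop:stab}}

We use the following estimate, proved in the Appendix.

\begin{lem}\label{lem:skew}
Let $S$ be skew-symmetric and let $D$ be such that $S-DD^T$ is Hurwitz. There is a constant $c$ such that, for every $a\in(0,1]$ and every signal $d$, every solution of
\[
\dot y=Sy-a\frac{DD^Ty}{\jb{y}}+d
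\]
satisfies $a[y]\leq c\,[d]$.
\end{lem}

Let $\kappa^j$ be the feedback obtained by keeping the first $j$ terms of \eqref{kappa}. We prove by induction that, for suitable thresholds,
\begin{itemize}
\item[$(P_j)$:] there exists $N_j$ such that $[W_jx]\leq N_j[e]$ for every signal $e$ and every solution of $\dot x=Ax+B\kappa^j(x)+e$.
\end{itemize}
The statement $(P_0)$ is trivial. Assume $(P_{j-1})$, let $a:=a_j\in(0,1]$, and consider a solution as in $(P_j)$. Put
\[
y:=C_jx,\qquad z:=W_{j-1}x,\qquad r:=\jb{W_jx}=(1+\nr{y}^2+\nr{z}^2)^{1/2}.
\]
In this step, the constants $c$ do not depend on $a$, on $e$ or on the solution.

First regard the last term of $\kappa^j$ as a disturbance. Its norm is at most $ca\min\{1,\nr{y}\}$, so $(P_{j-1})$ gives
\begin{equation}\label{gain1}
[z]\leq c\,(a[y]+[e]).
\end{equation}
Next, by \eqref{tri}, we have $\dot y=S_jy-aB_jB_j^Ty/\jb{y}+d$, where
\[
d=B_j\sum_{i<j}a_iB_i^TC_ix\Big(1-\frac1{\jb{W_ix}}\Big)+aB_jB_j^Ty\Big(\frac1{\jb{y}}-\frac1r\Big)+C_je .
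\]
For $i<j$,
\[
\nr{C_ix}\Big(1-\frac1{\jb{W_ix}}\Big)\leq\jb{W_ix}-1\leq\nr{z}^2,
\qquad
\nr{y}\Big(\frac1{\jb{y}}-\frac1r\Big)\leq r-\jb{y}\leq\nr{z}^2 .
\]
Thus $\nr{d}\leq c(\nr{z}^2+\nr{e})$, and Lemma \ref{lem:skew} gives
\begin{equation}\label{gain2}
a[y]\leq c\,([z]^2+[e]).
\end{equation}
Substitute \eqref{gain1} into \eqref{gain2}. Since $[y]\leq1$ and $[e]\leq1$, we obtain
\[
a[y]\leq c_*\,(a^2[y]+[e])
\]
for some $c_*\geq1$ independent of $a$. If $a\leq\overline a_j:=1/(2c_*)$, then $a[y]\leq2c_*[e]$, and \eqref{gain1} gives $[z]\leq c[e]$. As $[W_jx]\leq[y]+[z]$, this proves $(P_j)$.

Finally, write $\dot x=Ax+B\kappa(x)+e$ as $\dot x=A_\mu x+g$. By \eqref{kappa}, $\nr{g}\leq c(\nr{W_\mu x}+\nr{e})$. Since $A_\mu$ is Hurwitz, $(P_\mu)$ yields $[x]\leq c[g]\leq c[e]$. \qed

\subsubsection{Proof of Proposition \ref{prop:der}}

If $\dot w=Fw+g$, then $\rho:=1/\jb{w}$ and $\sigma:=w/\jb{w}$ satisfy $\rho^2+\nr{\sigma}^2=1$ and, by direct differentiation,
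\begin{equation}\label{sphere}
\dot\rho=-(\sigma^Th)\,\rho,\qquad \dot\sigma=h-(\sigma^Th)\,\sigma,\qquad\text{where } h:=F\sigma+\rho g .
\end{equation}
Apply this to $w=W_jx$, for which $F=F_j$ and $g=W_jBU$, and call the resulting variables $(\rho_j,\sigma_j)$. By \eqref{kappa}, $U$ is a linear function of $\sigma_1,\dots,\sigma_\mu$. Hence $\zeta:=(\rho_j,\sigma_j)_{1\leq j\leq\mu}$ solves an autonomous polynomial differential equation. Each $U^{(k)}$ is therefore a fixed polynomial function of $\zeta$. It is bounded because $\zeta$ stays in a product of unit spheres. \qed

\subsection{Proof of Theorem \ref{th:mi}}

A dilation would change the denominators in the statement. We use small gains instead.

\subsubsection{Reduction to Proposition \ref{prop:open}}

\begin{propo}\label{prop:open}
Given $p\in\N$ and $\eta>0$, the gains in \eqref{kappa} can be chosen as in Proposition \ref{prop:stab} and so that the following holds. Let $x(\cdot)$ be any smooth curve, $v:=\dot x-Ax$, $k\in\rg{0}{p}$ and $\Lambda\geq1$. If $\nr{v^{(l)}(t)}\leq\Lambda$ for all $l<k$ at some time $t$, then $\nr{(\kappa\circ x)^{(k)}(t)}\leq\eta\Lambda^k$.
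\end{propo}

Let $\kappa_i$ be the feedback given by this proposition for the pair $(A_{ii},b_{ii})$, with $\eta$ to be fixed below. Item i) follows from Propositions \ref{prop:stab} and \ref{prop:der}. Put $z_i:=(x_{i+1},\dots,x_q)$ and $z_q:=0$, so that $\nu_i=\kappa_i(x_i)\jb{z_i}^{-2p-2}$.

We first prove stability, for any $\eta$. Each $\kappa_i$ is bounded and satisfies $|\kappa_i(x_i)|\leq c\nr{x_i}$. Moreover, $0\leq1-\jb{z_i}^{-2p-2}\leq c\nr{z_i}$. With a disturbance $e$, the closed-loop equations thus read
\[
\dot x_i=A_{ii}x_i+b_{ii}\kappa_i(x_i)+d_i,\qquad \nr{d_i}\leq c(\nr{z_i}+\nr{e}),
\]
where the term $b_{ii}\kappa_i$ is absent for $i=0$. Property (G) for each block gives $[x_i]\leq c([z_i]+[e])$. By descending induction on $i$, we get $[x]\leq c[e]$. The Jacobian at the origin is block triangular with Hurwitz diagonal blocks, so $\nu$ is $\siss$-stabilizing by Remark \ref{rem:G}.

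We now take $e=0$ and bound the derivatives of $U:=\nu\circ x$. From here on, the constants $c$ depend only on $p$ and on the matrices in \eqref{sys:mi}. Let $k\in\rg{0}{p}$, and suppose that $\nr{U^{(l)}}\leq1$ for all $l<k$. For $i\geq1$, both $\dot z_i$ and $v_i:=\dot x_i-A_{ii}x_i$ are linear functions of $(z_i,U)$. Hence $\nr{v_i^{(l)}}\leq c\jb{z_i}$ for $l<k$, and Proposition \ref{prop:open} gives
\[
|(\kappa_i\circ x_i)^{(l)}|\leq c\eta\jb{z_i}^{p},\qquad l\leq k .
\]
Apply \eqref{sphere} to $w=z_i$. It shows that the $l$-th derivative of $\rho^{2p+2}$ equals $\rho^{2p+2}$ times a fixed polynomial in $\rho,\sigma,U,\dots,U^{(l-1)}$. For $l\leq k$, this derivative is thus bounded by $c\jb{z_i}^{-2p-2}$. The product rule now yields $\nr{U^{(k)}}\leq c\eta$, with one constant $c$ for all $k\leq p$. Choose $\eta:=\min\{1,R_0,\dots,R_p\}/c$. Induction on $k$ then gives $\nr{U^{(k)}}\leq\min\{1,R_k\}$ for all $k\in\rg{0}{p}$. \qed

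\subsubsection{Proof of Proposition \ref{prop:open}}

Apply \eqref{sphere} to $w=W_jx$, with $F=F_j$ and $g=W_jv$. The right-hand sides are affine in $v$. By induction, $\sigma_j^{(k)}$ is a polynomial in $\rho_j,\sigma_j,v,\dots,v^{(k-1)}$, of total degree at most $k$ in $v,\dots,v^{(k-1)}$, whose coefficients depend only on $F_j$ and $W_j$. For $k\leq p$, the $k$-th derivative of $B_j^TC_jx/\jb{W_jx}$ at time $t$ is therefore bounded by $L_j\Lambda^k$, where $L_j>0$ is fixed before $a_j$ is chosen. It suffices to take, successively, $a_j\leq\min\{\overline a_j,\eta/(\mu L_j)\}$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:skew}}

Let $H:=S-DD^T$, and let $P$ be the positive definite solution of $PH+H^TP=-2I$. Set $\lambda:=2+\nr{PD}^2$ and $L:=\lambda+2\nr{P}$. We have $\dot y=Hy+\theta DD^Ty+d$ with $\theta:=1-a/\jb{y}\in[0,1]$. Using Young's inequality in the first line and the skew-symmetry of $S$ in the second, we get, almost everywhere,
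\begin{align*}
\frac{d}{dt}\,y^TPy&\leq-\nr{y}^2+\lambda\nr{D^Ty}^2+2\nr{P}\,\nr{y}\,\nr{d},\\
\frac{d}{dt}\,\frac{\jb{y}^3}{3}&=-a\nr{D^Ty}^2+\jb{y}\,y^Td .
\end{align*}
Hence $V:=a\,y^TPy+\lambda(\jb{y}^3-1)/3$ satisfies
\begin{equation}\label{lyap}
\dot V\leq-a\nr{y}^2+L\jb{y}\,\nr{y}\,\nr{d}.
\end{equation}
Also, $V\geq\nr{y}^2$ for all $y$, and $V\leq L\nr{y}^2$ for $\nr{y}\leq1$.

Let $\delta>4L[d]/a$. We claim that $[y]\leq\sqrt L\,\delta$. This is trivial if $\delta\geq1$. If $\delta<1$, then $\nr{d}\leq a\delta/(4L)$ for large $t$. Whenever $V>L\delta^2$, we have $\nr{y}>\delta$, and so $\jb{y}\leq1+\nr{y}\leq2\nr{y}/\delta$. For large $t$, \eqref{lyap} then gives $\dot V\leq-a\nr{y}^2/2\leq-a\delta^2/2$. Thus eventually $\nr{y}^2\leq V\leq L\delta^2$, which proves the claim. Letting $\delta$ decrease to $4L[d]/a$, we obtain $a[y]\leq4L^{3/2}[d]$, and $L$ does not depend on $a$. \qed

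\end{document}
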